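\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}

\title{Blow-up from smooth data in some congestion-penalized\\ Mean Field Games with finitely many populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a first-order Mean Field Game with one population and congestion cost $m^\theta$, convex duality gives $m^{(1+\theta)/2}\in H^1_{loc}$, and the density is also known to be locally bounded. The duality estimate extends to several populations. We prove that boundedness does not. For every $d\ge2$ and $\theta>0$ we construct a game on $\T^d$ whose unique optimal density blows up at a single interior point. The game has finitely many populations, a strictly convex congestion energy homogeneous of degree $1+\theta$, smooth initial densities and smooth time-dependent potentials. The number of populations, the energy and the data are produced by the construction. All congestion costs can be kept within any prescribed relative error of the $\theta$-th power of the total density. For small $\theta$ the blow-up rate can be taken close to the limit set by duality, so that no better Sobolev or Lebesgue exponent is valid for all $\theta$.
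\end{abstract}

\section{Introduction}

Mean Field Games (MFG) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. They describe Nash equilibria among a continuum of agents, each of whom pays a cost depending on the distribution of the others. We deal with deterministic games with local congestion, whose equilibria are found by solving a convex minimization problem (see \cite{Ca} and the survey \cite{BCS}).

Prosinski and Santambrogio \cite{PS} showed that this convexity has a regularizing effect. They used a duality argument which originates in incompressible fluid mechanics \cite{Br,AF} and had been applied to density constraints in \cite{CMS}. For the cost $m^\theta$ it gives $m^{(1+\theta)/2}\in H^1_{loc}((0,T]\times\T^d)$, hence also a gain of summability. Graber and M\'esz\'aros \cite{GM} obtained estimates up to $t=0$ and for general Hamiltonians. Other methods have since given more. The density is locally bounded in time, also in the presence of a Lipschitz potential $V(x)$ \cite{LS}. Solutions are classical for suitable couplings which exclude vacuum \cite{Mu1}, and in dimension one there is a regularity theory for the free boundary \cite{CMP,Mu2}.

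These finer results concern a single population, and they rest on maximum principles or on displacement convexity. A crowd, however, is usually made of groups with different goals, and multi-population models have long been part of the theory \cite{HMC,LW,Ci}. Their variational form is
$$\min\left\{\int_0^T\!\!\int_{\T^d}\Big(\sum_{i=1}^Nm_i\big(\tfrac12|v_i|^2+V_i\big)+G(m)\Big)+\sum_{i=1}^N\int_{\T^d}\Psi_i\,dm_i(T)\right\},$$
where $\partial_tm_i+\nabla\cdot(m_iv_i)=0$, the initial densities are given, and $G$ is a convex function of $m=(m_1,\dots,m_N)$. The duality argument works for every $N$. We ask whether the boundedness of the density also survives, or at least some improvement of the $H^1$ estimate.

The answer is negative in every dimension $d\ge2$. Write $|m|=\sum_im_i$ and fix $\delta>0$. Take either any $\theta>0$ and a sufficiently small $\gamma>0$, or any $\gamma\in(0,d-1)$ and a sufficiently small $\theta>0$. In Theorem \ref{torus} we find an integer $N$ and a strictly convex $G$, homogeneous of degree $1+\theta$ and smooth outside the origin, with
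$$(1-\delta)|m|^\theta\le\partial_iG(m)\le(1+\delta)|m|^\theta\qquad\text{for all }i.$$
We also find smooth initial densities and smooth potentials $V_i(t,x)$ for which, with $\Psi_i=0$, the minimizer is smooth except at one point $(t_0,0)$, $0<t_0<T$. Near this point the potentials vanish and
$$|m(t,x)|\asymp\big(|t-t_0|+|x|^{1/\beta}\big)^{-\gamma},\qquad\beta=1-\gamma\theta/2 .$$
The first range of exponents includes planar crowds with a uniformly convex energy of quadratic growth. The second shows that both the $H^1$ estimate and the summability it implies are optimal in the class of all such energies (Corollary \ref{sharp}). To our knowledge these are the first examples of blow-up for a convex first-order MFG with finitely many populations.

The closest precedents are the singular minimizers of the vectorial calculus of variations, found by De Giorgi \cite{DG}, Ne\v cas \cite{Ne}, \v Sver\'ak and Yan \cite{SY}, and Mooney and Savin \cite{MS}. From them we take the idea of choosing a homogeneous solution first and the energy afterwards. Their examples do not transfer to our setting, because the integrand of the dual problem can only depend on the $N$ scalars $-\partial_tu_i+\frac12|\nabla u_i|^2$. We use instead the fact that the duality gap is additive over populations. We prescribe it approximately and then correct it with an implicit function theorem. This is the architecture of Nash's embedding theorem \cite{Na}, a theorem which Tao \cite{Tao} used to design blow-up for wave systems.

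Sections \ref{SecMod} and \ref{SecDual} present the model and the facts we need about duality. Section \ref{SecFlows} constructs the individual populations, Section \ref{SecGap} combines them, and Section \ref{SecBlow} contains the blow-up results.

\section{Mean Field Games modelling: several populations}\label{SecMod}

Given the vector $m(t,x)\in\R^N_+=[0,\infty)^N$ of all densities, an agent of population $i$ minimizes
$$\int_0^T\Big(\tfrac12|x'(t)|^2+\partial_iG\big(m(t,x(t))\big)+V_i(t,x(t))\Big)dt+\Psi_i(x(T)).$$
If $u_i$ is the value function, the equilibrium conditions read
\begin{equation}\label{MFG}
\begin{cases}
-\partial_tu_i+\frac12|\nabla u_i|^2=\partial_iG(m)+V_i,\\
\partial_tm_i-\nabla\cdot(m_i\nabla u_i)=0,
\end{cases}
\end{equation}
with $m_i(0)=\overline m_i$ and $u_i(T)=\Psi_i$. We always assume that $V_i$ and $\Psi_i$ are smooth. We denote by $\mathcal B(m,v)$ the functional displayed in the introduction. A pair $(m,v)$ is \emph{admissible} if $m_i\ge0$, the continuity equations and initial conditions hold in the sense of distributions, and $\mathcal B(m,v)<\infty$. Each $m_i$ is then a weakly continuous curve of measures.

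We set $q=1+\theta$ and consider two conditions on $G$.
\begin{description}
\item[(Hpow) --] $G$ is homogeneous of degree $q$. On $\R^N_+\setminus\{0\}$ it is positive and $C^\infty$, with positive definite Hessian.
\item[(Hclose) --] For a given $\delta>0$, we have $\big|\partial_iG(m)-|m|^\theta\big|\le\delta|m|^\theta$ for all $m\in\R^N_+$ and all $i$.
\end{description}
The first makes the game strictly monotone in the sense of Lasry and Lions. For $N=1$ it says that $G$ is a multiple of $m^q$. The second says that all agents pay almost the same price for congestion.

\section{Preliminary results on duality}\label{SecDual}

The first two results adapt arguments of \cite{PS} to several populations.

\begin{lemma}\label{verif}
Assume (Hpow). Let $u_i$ be continuous on $[0,T]\times\T^d$, with $u_i(T)=\Psi_i$. Suppose that $(u,m)$ is a smooth solution of \eqref{MFG} for $t\neq t_0$, and that $(m,-\nabla u)$ is admissible. Then this pair minimizes $\mathcal B$, and every minimizer has the same densities and momenta.
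\end{lemma}

\begin{proof}
Let $(\tilde m,\tilde v)$ be admissible. Test its $i$-th continuity equation with $u_i$ on $[0,t_0-\ve]$ and on $[t_0+\ve,T]$, and let $\ve\to0$. The terms at $t_0\pm\ve$ cancel by continuity, and $\nabla G(m)\cdot\tilde m$ is integrable by H\"older's inequality. We obtain
$$\mathcal B(\tilde m,\tilde v)=\sum_i\int u_i(0)\,d\overline m_i+\iint\Big(\frac12\sum_i\tilde m_i|\tilde v_i+\nabla u_i|^2+G(\tilde m)-\nabla G(m)\cdot\tilde m\Big).$$
The claim follows from the strict convexity of $G$.
\end{proof}

\begin{proposition}\label{H1}
Assume (Hpow) and set $J(m)=|m|^{(\theta-1)/2}m$. If $(m,v)$ minimizes $\mathcal B$, then $J(m)\in H^1_{loc}((0,T)\times\T^d)$.
\end{proposition}

\begin{proof}
For $\zeta\in C_c^\infty(0,T)$ and a small $h=(h_0,h')\in\R^{1+d}$, put
$$\Theta(t,x)=(t,x)+\zeta(t)h,\qquad m^h=m\circ\Theta,\qquad v_i^h=(1+h_0\zeta')\,v_i\circ\Theta-\zeta'h'.$$
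This pair is admissible. A change of variables shows that $\mathcal B(m^h,v^h)$ is a $C^2$ function of $h$, so it exceeds its minimum by at most $C|h|^2$. Averaging the densities and momenta of the two pairs gives another competitor, whence
$$\iint\Big(\frac{G(m)+G(m^h)}2-G\Big(\frac{m+m^h}2\Big)\Big)\le C|h|^2 .$$
Since $D^2G(m)\ge c|m|^{\theta-1}\mathrm{Id}$, the integrand is at least $c\|J(m^h)-J(m)\|^2$.
\end{proof}

The next lemma goes in the opposite direction and recovers $G$ from a given solution. From now on $\Sigma$ is the unit sphere of $\R^{1+d}$, with points $z=(t,x)$.

\begin{lemma}\label{energy}
Let $\theta>0$, let $m:\Sigma\to\R^N_+\setminus\{0\}$ and $p:\Sigma\to(0,\infty)^N$ be smooth, and set $E=p\cdot m$. Suppose that $|p_iE^{-\theta/q}-1|\le\delta_0<1/2$ for all $i$, with $\delta_0>0$, and that for some $c>0$
\begin{equation}\label{holder}
p(z)\cdot m(z')\le E(z)^{\theta/q}E(z')^{1/q}-c|z-z'|^2\qquad\text{for all }z,z'\in\Sigma.
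\end{equation}
Then $p(z)=\nabla G(m(z))$ for a function $G$ which satisfies (Hpow), and (Hclose) with $\delta=(1+2\delta_0)^q-1$.
\end{lemma}

\begin{proof}
Set $\ell=pE^{-\theta/q}$ and $\nu=m/|m|$. By \eqref{holder},
$$\ell(z)\cdot\nu(z')\le\ell(z')\cdot\nu(z')-c'|z-z'|^2.$$
On the hyperplane $\{\sum_iy_i=1\}$ define, for a small $\eta>0$,
$$h_0(y)=\max_{z\in\Sigma}\big(\ell(z)\cdot y+\eta\|y-\nu(z)\|^2\big).$$
Then $D^2h_0\ge2\eta$. For $y=\nu(z')$ the only maximum point is $z'$, and it is nondegenerate. Hence $h_0$ is smooth in a neighbourhood $O$ of $\nu(\Sigma)$, and its tangent affine function at $\nu(z')$ is $y\mapsto\ell(z')\cdot y$.

As in \cite{Gh}, let $h=\zeta h_0+(1-\zeta)h_\ve$, where $h_\ve$ is a mollification of $h_0$ and $\zeta\in C_c^\infty(O)$ equals $1$ near $\nu(\Sigma)$. On the support of $\zeta$ we have $h\to h_0$ in $C^2$ as $\ve\to0$. So for small $\ve$ the function $h$ is smooth and $D^2h\ge\eta$.

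Let $H$ be the $1$-homogeneous extension of $h$. The derivative $\partial_iH$ is the value of a tangent affine function of $h$ at the $i$-th vertex of the unit simplex. For $h_0$ such values have the form $\ell_i(z)+O(\eta)$. For small $\eta$ and $\ve$ we therefore have $|\partial_iH-1|\le2\delta_0$ on $\R^N_+\setminus\{0\}$, and by Euler's identity $H/|m|$ obeys the same bound. Set $G=H^q/q$. The kernel of $D^2H\ge0$ is the radial direction, so
$$D^2G=H^\theta D^2H+\theta H^{\theta-1}\nabla H\otimes\nabla H$$
is positive definite. Finally $\nabla G=H^\theta\nabla H$, which gives (Hclose) and $\nabla G(m(z))=E(z)^{\theta/q}\ell(z)=p(z)$.
\end{proof}

Let us explain the plan. If $p=\nabla G(m)$ and $G$ is homogeneous, then $G(m)=E/q$ and $G^*(p)=\theta E/q$. The Fenchel gap on which the method of \cite{PS} relies can thus be written without mentioning $G$:
\begin{equation}\label{fenchel}
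G^*(p(z))+G(m(z'))-p(z)\cdot m(z')=\frac{\theta E(z)+E(z')}q-p(z)\cdot m(z').
\end{equation}
The right-hand side is a sum of one term per population. We have to find self-similar populations for which this sum is positive off the diagonal.

Think of a population moving with constant velocity $v$ and density $F(x-tv)$, where $F$ is homogeneous of degree $-\gamma$. A small price $\ve f$ hardly deflects it. If we multiply its density by $1/\ve$, it contributes about $f(z)F(x'-t'v)$ to $p(z)\cdot m(z')$, and $f$ and $F$ can be chosen independently. This picture fails near the line $x=tv$ and has to be repaired in a cone of aperture $\sigma$ around it. After averaging over $v$, the $C^2$ size of the repair is $\sigma^{d-1-\gamma}$, up to a logarithm. This tends to zero when $\gamma<d-1$, which is also the condition for $|z|^{-\gamma/2}$ to belong to $H^1_{loc}$.

\section{Self-similar flows}\label{SecFlows}

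Let $d\ge2$. Given exponents $e=(\gamma,\theta)$, set $\beta=1-\gamma\theta/2$. We say that a function has \emph{degree} $a$ if $f(\lambda t,\lambda^\beta x)=\lambda^af(t,x)$ for all $\lambda>0$. A \emph{flow} is a pair $U=(m,\phi)$ of smooth scalar functions on $\R^{1+d}\setminus\{0\}$, of degrees $-\gamma$ and $2\beta-1$, such that $m\ge0$ and
\begin{equation}\label{CE}
\partial_tm+\nabla\cdot(m\nabla\phi)=0 .
\end{equation}
The flow is \emph{positive} if $m>0$. Its \emph{price} is $p=\partial_t\phi+\frac12|\nabla\phi|^2$, which has degree $-\gamma\theta$. The value function will be $u=-\phi$. We identify functions of a given degree with their restrictions to $\Sigma$. Then \eqref{CE} and $p$ become differential expressions on $\Sigma$ which depend smoothly on $e$.

We fix \emph{reference exponents} $e_0$ of one of two types:
$$\text{(A)}\quad\gamma=0,\ \ \theta>0;\qquad\qquad\text{(B)}\quad\theta=0,\ \ 0<\gamma<d-1.$$
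In both cases $\beta=1$. In this section and the next the exponents are $e_0$, unless we say otherwise. We also fix $s\in(0,1)$ with $s<d-1-\gamma$. A flow is \emph{stable} if it belongs to a family of flows with exponents $e$, defined for $e$ near $e_0$ and smooth in $(e,z)$.

We need a form of the implicit function theorem. Let $X,Y$ be finite products of H\"older spaces $C^r$ of functions or $1$-forms on $\Sigma$, with $r>0$ not an integer. We also allow factors $\R$ in $X$. A pseudodifferential operator of order $k$ maps $C^{r+k}$ continuously into $C^r$ (see \cite[Chapters 7 and 13]{Ta} for the calculus used here). In particular, powers of $1+\Delta_\Sigma$ identify all these spaces with $C^s$, where $\Delta_\Sigma\ge0$ is the Hodge Laplacian. We call $L:X\to Y$ \emph{elliptic} if it thereby becomes a pseudodifferential operator of order $0$ with surjective principal symbol. Real unknowns are required to multiply smooth sections, and do not enter the symbol.

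\begin{lemma}\label{IFT}
Let $\Phi_e:X\to Y$ be built from smooth sections, pointwise products and pseudodifferential operators between such spaces, all depending smoothly on a finite-dimensional parameter $e$. Let $U_0$ be smooth and suppose that $L=D\Phi_{e_0}(U_0)$ is elliptic.
\begin{enumerate}
\item The range of $L$ is the orthogonal of a finite-dimensional space of smooth sections.
\item If $L$ is onto, the equation $\Phi_e(U)=y$ has a solution $U(e,y)$ which depends smoothly on $(e,y)$ near $(e_0,\Phi_{e_0}(U_0))$ and equals $U_0$ at this point. If $y$ is smooth, the solution is smooth in $(e,z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The square operator $LL^*$ is elliptic and self-adjoint, with kernel $\ker L^*$. This gives the first claim. If $L$ is onto, $S=L^*(LL^*)^{-1}$ is a pseudodifferential right inverse. We solve $\Phi_e(U_0+Sh)=y$ in a ball of $Y$, centred at $0$, on which the derivative in $h$ is within $1/2$ of the identity.

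For smoothness we use the parameter trick of \cite{An}. If $g$ is a rotation, $g^*h$ is the only solution in the same ball of the equation conjugated by $g$. When $y$ is smooth this equation depends smoothly on $(e,g)$, because commutation with rotation fields preserves the order of a pseudodifferential operator. So $g^*h$ is a smooth function of $(e,g)$ with values in $Y$, which means that $h$ is smooth in $(e,z)$.
\end{proof}

\begin{lemma}\label{positive}
At a positive flow, the linearization of \eqref{CE} is elliptic and onto from $C^{1+s}\times C^{2+s}$ to $C^s$. Consequently positive flows are stable, and every smooth solution of the linearized equation is tangent to a smooth curve of positive flows.
\end{lemma}

\begin{proof}
The linearization is
$$(\mu,\varphi)\mapsto\partial_t\mu+\nabla\cdot(\mu\nabla\phi+m\nabla\varphi).$$
Write a nonzero covector of $\Sigma$ at $z$ as $\xi=(\tau,k)\perp z$, and set $\omega=\tau+k\cdot\nabla\phi$. The symbol is
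\begin{equation}\label{symb}
(\hat\mu,\hat\varphi)\mapsto i\omega\hat\mu-m|k|^2\hat\varphi,
\end{equation}
which is onto because $(\omega,k)\ne0$.

Let $\psi$ be smooth and orthogonal to the range, and extend it with degree $\gamma-d$. The divergence of a vector field of degree $-d$ on $\R^{1+d}$ has zero mean on $\Sigma$, so we may integrate by parts and obtain $\nabla\cdot(m\nabla\psi)=0$. On the hyperplanes $t=\pm1$ the function $\psi$ tends to zero at infinity. By the maximum principle, $\psi=0$.

The last claims follow from Lemma \ref{IFT}. For a solution $\dot U$ of the linearized equation, apply it to $U\mapsto\Phi(U+\ve\dot U)$ with parameter $\ve$, where $\Phi$ is the left-hand side of \eqref{CE}.
\end{proof}

We now construct flows whose velocity is close to a constant $v\in\R^d$. We describe them in the coordinates $(t,b)$, where $b=x-tv$. To return to the coordinates $(t,x)$ one adds $v\cdot x-\frac12|v|^2t$ to the potential; this preserves both \eqref{CE} and the price. Let $K_\sigma$ be the double cone $\{|b|\le\sigma|t|\}$.

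Let $W\in C_c^\infty(B_1)$ be radial, with $W'(r)<r$ for $r>0$. Define radial functions $R$ and $P$ by
$$(r-W')R'=\Big(\Delta W-\gamma\frac{W'}r\Big)R,\qquad R=1\text{ for }r\ge1,\qquad P=W-rW'+\tfrac12W'^2.$$
A direct computation shows that, for every $F(b)$ of degree $-\gamma$ and every $\varrho>0$,
\begin{equation}\label{core}
m=F(b)\,R\Big(\frac b{\varrho t}\Big),\qquad\phi=\varrho^2t\,W\Big(\frac b{\varrho t}\Big)
\end{equation}
solve \eqref{CE} for $b\neq0$, with price $\varrho^2P(b/\varrho t)$. We use two choices of $W$.

If $W'=\gamma r/d$ near $0$, then $R=Cr^\gamma$ there. Taking $F=|b|^{-\gamma}$ and adding $t$ to $\phi$, we get a positive flow $U_{v,\varrho}$. Its price is $1+O(\varrho^2)$, and it equals $(|b|^{-\gamma},t)$ outside $K_\varrho$.

If $W'=r-r^3$ near $0$, then $R=Cr^{\gamma-d-2}\exp(-\frac{d-\gamma}{2r^2})$ there, and \eqref{core} is smooth across the axis for every smooth $F$. From now on $W,R,P$ refer to this second choice.

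\begin{lemma}\label{lanes}
Let $F(b)>0$ be smooth for $b\ne0$, of degree $-\gamma$. Let $\varphi$ be smooth of degree $1$, with $\nabla\varphi=0$ in $K_{\sigma/2}$. For small $|\ve|$, equation \eqref{CE} with potential $\ve\varphi$ has a solution $m^\ve>0$ of degree $-\gamma$ on $\{b\ne0\}$, with $m^\ve(0,\cdot)=F$. It depends smoothly on $\ve$ and on any further parameter, and it is independent of $t$ in each half of $K_{\sigma/2}$. For $p_0\in\R$ and $0<\varrho<\sigma/2$ there is a stable flow with density and price
\begin{equation}\label{laneflow}
m^\ve R\Big(\frac b{\varrho t}\Big),\qquad p_0+\ve\partial_t\varphi+\frac{\ve^2}2|\nabla\varphi|^2+\varrho^2P\Big(\frac b{\varrho t}\Big).
\end{equation}
\end{lemma}

\begin{proof}
On $\Sigma$, equation \eqref{CE} is a linear transport equation for $m$. For $\ve=0$ its characteristics cross the band $\Sigma\setminus K_{\sigma/4}$ from one boundary sphere to the other, transversally to these spheres and to $\{t=0\}$. This property survives small perturbations, and defines $m^\ve$ in the band. In $K_{\sigma/2}$ the equation is $\partial_tm^\ve=0$, which extends $m^\ve$ to $b\neq0$. Applying \eqref{core} in each half of this cone, we see that the potential $\phi=p_0t+\ve\varphi+\varrho^2tW(b/\varrho t)$ gives a flow with density and price \eqref{laneflow}.

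To prove stability, return to the coordinates $(t,x)$. With a partition of unity on $\Sigma$, choose a smooth family $\phi_e$ of degree $2\beta-1$ such that $\phi_{e_0}=\phi$ and
$$\phi_e(\pm1,x)=\phi(\pm1,x)\mp\tfrac12(1-\beta)|x|^2\qquad\text{near }x=\pm v.$$
Near these two points, with $r=|x\mp v|$, the equation for a density of degree $-\gamma$ becomes
$$r^3\partial_rm=\big((d\beta-\gamma)\varrho^2-(d+2)r^2\big)m .$$
Its solutions are products of a function of the angle with $r^{-d-2}\exp\big(-\frac{(d\beta-\gamma)\varrho^2}{2r^2}\big)$. For $e=e_0$ the characteristics cross the band between two small spheres $\{t=\pm1,\ r=r_0\}$ as above, since $W'<r$. For $e$ near $e_0$ we solve in this band, with the same values on $\Sigma\cap\{t=0\}$, and continue by the explicit formula. As $d\beta>\gamma$, the result is smooth in $(e,z)$.
\end{proof}

\section{Prescribing the duality gap}\label{SecGap}

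For a function $K$ on $\Sigma\times\Sigma$, guided by \eqref{fenchel}, we set
$$\Gamma[K](z,z')=\frac{\theta K(z,z)+K(z',z')}q-K(z,z').$$
We write $(f\otimes g)(z,z')=f(z)g(z')$, and note that
\begin{equation}\label{null}
\Gamma[1\otimes1]=0,\qquad\Gamma[1\otimes f]=-\theta\,\Gamma[f\otimes1].
\end{equation}
The \emph{gap} of a finite family $\U$ of flows, with common exponents, is $\Gamma(\U)=\sum_i\Gamma[p_i\otimes m_i]$. It vanishes on the diagonal, so it can only be nonnegative if its differential vanishes there as well. We denote by $\alpha(D)$ the $1$-form $\dd_{z'}D(z,z')|_{z'=z}$, and put $\alpha(\U)=\alpha(\Gamma(\U))$. Then
\begin{equation}\label{alpha}
\alpha(\U)=\frac1q\sum_i(m_i\,\dd p_i-\theta p_i\,\dd m_i),\qquad\dd\alpha(\U)=\sum_i\dd m_i\wedge\dd p_i .
\end{equation}

Fix $\delta_1\in(0,1/4)$ and call a flow \emph{good} if it is stable and $|p-1|<\delta_1$ on $\Sigma$. Let $\C$ be the closure in $C^{2+s}(\Sigma\times\Sigma)$ of the set of gaps of finite families of good flows. Families can be joined and densities can be multiplied by positive constants, so $\C$ is a closed convex cone. We will show that it contains a large vector space.

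Fix a probability density $\chi\in C_c^\infty(B_1)$. Consider families $a=(a_v)$ and $c=(c_v)$ of functions of $(t,b)$, indexed by $|v|\le1$. We assume that $a$ has degree $0$ and is smooth in $(v,t,b)$ for $(t,b)\ne0$, while $c$ has degree $-\gamma$ and is smooth for $b\ne0$. Set
\begin{align*}
\langle a,c\rangle(z,z')&=\int\chi(v)\,a_v(t,x-tv)\,c_v(t',x'-t'v)\,dv,\\
\|c\|_l&=\max_{i\le l}\,\sup|b|^\gamma|\partial_v^ic|+\|c\|_{C^l(\{|v|\le1,\ |t|\le|b|=1\})}.
\end{align*}

\begin{lemma}\label{average}
For every integer $l\ge0$ and all $\varrho,\sigma\in(0,1/2)$ the following hold.
\begin{enumerate}
\item $\|\langle a,c\rangle\|_{C^l}\le C(a,l)\|c\|_l$. If $c$ is supported in $K_\varrho$, the right-hand side can be multiplied by $\varrho^{d-\gamma}$.
\item If $a$ is supported in $K_\sigma$ and $|\partial_v^i\partial_b^ja_v(\pm1,b)|\le\sigma^{-j}$ for $i+j\le l$, then $\|\langle a,c\rangle\|_{C^l}\le C\sigma^{d-\gamma-l}\|c\|_l$.
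\end{enumerate}
\end{lemma}

\begin{proof}
Put $b'=x'-t'v$. Where $|x'|>2|t'|$ we have $|b'|>|t'|$, and we differentiate under the integral. Where $|x'|<3|t'|$, homogeneity allows us to take $t'=\pm1$, and we use $b'$ as the integration variable. Derivatives in $x'$ then fall only on $\chi$, on $a$, and on the index $v$ of $c$.

It remains to note that the integral of $|b'|^{-\gamma}$ over any ball of radius $r$ is at most $Cr^{d-\gamma}$. In the first claim we take $r=1$ or $r=\varrho$. In the second, for fixed $z$ the variable $v$ is confined to a ball of radius $\sigma$, and each derivative of $a$ costs at most a factor $C/\sigma$.
\end{proof}

Let $\mathcal R$ be the vector space of the functions
$$r(t,x)=\int\chi(v)F_v(x-tv)\,dv,$$
where $F_v(b)$ has degree $-\gamma$ and is smooth in $(v,b)$ for $b\neq0$. By Lemma \ref{average} these functions are smooth on $\Sigma$. The next proposition is the main step of the construction.

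\begin{proposition}\label{dense}
For all $f\in C^\infty(\Sigma)$ and $r\in\mathcal R$ we have $\Gamma[f\otimes r]\in\C$.
\end{proposition}

\begin{proof}
Since $f$ can be replaced by $-f$, we may assume $F_v>0$. Extend $f$ with degree $0$ and set $f_v(t,b)=f(t,b+tv)$. Note that $f_v(t,0)$ depends on $t$ only through its sign. Take a smooth radial $\zeta$, equal to $0$ on $B_{1/2}$ and to $1$ outside $B_1$, and define
$$\varphi_v(t,b)=tf_v(t,0)+\zeta\Big(\frac b{\sigma t}\Big)\int_0^t\big(f_v(\tau,b)-f_v(\tau,0)\big)d\tau,\qquad\pi_v=\partial_t\varphi_v .$$
Outside $K_\sigma$ we have $\varphi_v=\int_0^tf_v(\tau,b)\,d\tau$ and $\pi_v=f_v$. In $K_{\sigma/2}$ we have $\nabla\varphi_v=0$. In particular $\varphi_v$ is smooth outside the origin. From
$$\big|\partial_v^i\partial_b^j\big(f_v(\tau,b)-f_v(\tau,0)\big)\big|\le C\frac{|b|^{1-j}}{|\tau|+|b|}$$
we deduce $|\partial_v^i\partial_b^j(\pi_v-f_v)(\pm1,b)|\le C\sigma^{1-j}|\log\sigma|$. Lemma \ref{average} with $l=2,3$ and interpolation then give
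\begin{equation}\label{sigma}
\|\langle\pi,F\rangle-f\otimes r\|_{C^{2+s}}\le C\sigma^{d-1-\gamma-s}|\log\sigma|\longrightarrow0\qquad\text{as }\sigma\to0.
\end{equation}

Now fix $\sigma$, and $p_0$ with $|p_0-1|<\delta_1$. For small $|\ve|$ and $\varrho$, the flows \eqref{laneflow} associated with $F_v$ and $\varphi_v$ are good for all $|v|\le1$. Their gaps depend continuously on $v$, so the average of these gaps against $\chi$ belongs to $\C$.

We first let $\varrho\to0$. By Lemma \ref{lanes} and homogeneity, the map $\ve\mapsto m^\ve$ is smooth for each norm $\|\cdot\|_l$, with $m^0=F$. By Lemma \ref{average}, the terms containing $\varrho^2P$ and $R-1$ have $C^3$ norms $O(\varrho^{d-1-\gamma})$ and $O(\varrho^{d-\gamma})$ respectively. Hence
\begin{equation}\label{inC}
\Gamma\Big[\Big\langle p_0+\ve\pi+\frac{\ve^2}2|\nabla\varphi|^2,\ m^\ve\Big\rangle\Big]\in\C .
\end{equation}

We claim that $\Gamma[1\otimes g]\in\C$ for every smooth $g$. In case (B) this function is zero. In case (A), use \eqref{inC} with $F=1$, divide by $|\ve|$, and let $\ve\to0^\pm$. With $\mu=\partial_\ve m^\ve|_{\ve=0}$, which does not depend on $p_0$, we get
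$$\pm\,\Gamma\big[\langle\pi,1\rangle+p_0\langle1,\mu\rangle\big]\in\C .$$
Two different values of $p_0$ give $\pm\Gamma[\langle\pi,1\rangle]\in\C$. By \eqref{sigma}, $\pm\Gamma[f\otimes1]\in\C$. As $f$ is arbitrary, the claim follows from \eqref{null}.

We return to a general $F$. The function $\langle p_0,m^\ve\rangle$ has the form $1\otimes g$, so the claim allows us to remove $p_0$ from \eqref{inC}. Dividing by $\ve>0$ and letting $\ve\to0$, we obtain $\Gamma[\langle\pi,F\rangle]\in\C$. We conclude by \eqref{sigma}.
\end{proof}

\begin{corollary}\label{targets}
Every smooth $1$-form on $\Sigma$ equals $\alpha(D)$ for some smooth $D\in\C$. Moreover, there is a smooth $\Gamma_*\in\C$ with $\Gamma_*(z,z')\ge3|z-z'|^2$.
\end{corollary}

\begin{proof}
Let $\mathcal E$ be the vector space of the finite sums $\sum_jf_j\otimes r_j$, with $f_j$ smooth and $r_j\in\mathcal R$, which vanish on the diagonal. For $D\in\mathcal E$ we have $\Gamma[-D]=D$, so $\mathcal E\subset\C$. With $b=x-tv$ and $b'=x'-t'v$, set
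$$D_1(z,z')=\int\chi(v)\frac{|b\wedge b'|^2}{|b'|^{2+\gamma}}\,dv.$$
This is a polynomial in $z$ with coefficients in $\mathcal R$, and it belongs to $\mathcal E$. The bivector $b\wedge b'$ is a linear function of $\Omega=z\wedge z'$, whose kernel is given by $(1,v)\wedge\Omega=0$. As $d+1\ge3$, no bivector $\Omega\neq0$ satisfies this for an open set of $v$. Since $|b'|\le2$, we obtain $D_1\ge c|z\wedge z'|^2$.

In particular the mixed Hessian of $D_1$ is nondegenerate on the diagonal. If $Z(z)$ is a smooth tangent vector field, then $Z\cdot\nabla_zD_1$ belongs to $\mathcal E$ and vanishes for $z'=\pm z$. As $Z$ varies, $\alpha(Z\cdot\nabla_zD_1)$ runs over all smooth $1$-forms. This proves the first claim.

To separate antipodal points, put
$$r_0(z')=\int\frac{\chi(v)}{|b'|^{\gamma}}\,dv,\qquad o(z,z')=\int\chi(v)\frac{b\cdot b'}{|b'|^{1+\gamma}}\,dv,$$
$$D_2(z,z')=\frac{r_0(z')}{r_0(z)}-\frac{o(z,z')}{o(z,z)}+Z\cdot\nabla_zD_1,$$
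where $Z$ is chosen so that $\alpha(D_2)=0$. Then $D_2\in\mathcal E$, $D_2=O(|z-z'|^2)$ and $D_2(z,-z)=2$. We take for $\Gamma_*$ a large multiple of $D_1+\eta D_2$, with $\eta>0$ small.
\end{proof}

A gap which is only close to $\Gamma_*$ may still be negative near the diagonal. We therefore need a family of flows that can cancel a small error in $\alpha$ exactly.

\begin{proposition}\label{corrector}
There are a smooth $1$-form $\alpha_1$ and constants $\eta,C>0$ with the following property. If $|e-e_0|<\eta$ and $a$ is a smooth $1$-form with $\|a-\alpha_1\|_{C^{1+s}}<\eta$, then there is a finite family $\U$ of flows with exponents $e$ such that $\alpha(\U)=a$. At least one of them is positive, all satisfy $|p_i-1|<\delta_1$ on $\Sigma$, and $\sum_i\|p_i\|_{C^1}\|m_i\|_{C^1}\le C$.
\end{proposition}

\begin{proof}
The sphere $\Sigma$ carries no harmonic $1$-form. By the Hodge decomposition,
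$$\mathsf D=\Delta_\Sigma^{-1}\dd\dd^*+\Delta_\Sigma^{-1/2}\dd^*\dd$$
is a bijection of the space of smooth $1$-forms, and it is bounded from $C^{1+s}$ to $C^s$. To a finite family $\U$ of pairs $(m_i,\phi_i)\in C^{1+s}\times C^{2+s}$ we associate the left-hand sides of \eqref{CE} and the form $\mathsf D\alpha(\U)$. By \eqref{alpha} both $\alpha(\U)$ and $\dd\alpha(\U)$ are of class $C^s$. So this defines a map $\Phi_e$ with values in $C^s$, of the type considered in Lemma \ref{IFT}.

\emph{Ellipticity.} Fix $z\in\Sigma$ and a unit covector $\xi=(\tau,k)$ at $z$. For a positive flow, the kernel of \eqref{symb} is spanned by $(\hat\mu,\hat\varphi)=(m|k|^2,i\omega)$, and the corresponding variation of the price is $i\omega\hat\varphi=-\omega^2$. By \eqref{alpha}, the symbol of the linearization of $\mathsf D\alpha$ sends this vector to
\begin{equation}\label{vector}
-\frac iq\,m\big(\omega^2+\theta p|k|^2\big)\xi+\big(\omega^2\dd m+m|k|^2\dd p\big)^\perp,
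\end{equation}
where $\perp$ denotes the projection orthogonal to $\xi$. We claim that, as the flow runs over good positive flows, these vectors span the complexified cotangent space.

Choose $v$ with $\tau+k\cdot v\ne0$. Since $\xi\perp z$, we have $b_0:=x-tv\neq0$. For small $\varrho$ the flow $U_{v,\varrho}$ is good and $z\notin K_\varrho$. For this flow $\omega\ne0$, so the component of \eqref{vector} along $\xi$ is nonzero.

Next let $n\perp b_0$ be a unit vector of $\R^d$. Let $w(t,b)$ be smooth of degree $2$, supported outside $K_\varrho$ and equal to $(n\cdot b)^3/|b|$ near $z$. In the coordinates $(t,b)$, the pair
$$\mu=-\nabla\cdot(|b|^{-\gamma}\nabla w),\qquad\varphi=\partial_tw$$
solves the equation \eqref{CE} linearized at $U_{v,\varrho}$. Near $z$ we have $\varphi=0$ and $\mu=-6(n\cdot b)|b|^{-1-\gamma}+O(|n\cdot b|^3)$. Along the curve of positive flows given by Lemma \ref{positive}, the derivative of \eqref{vector} is therefore a nonzero multiple of $(\dd(n\cdot b))^\perp$. The covectors $\dd(n\cdot b)$ span the annihilator of $z$ and $(1,v)$, which is a hyperplane of $T_z^*\Sigma$ not containing $\xi$. This proves the claim.

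By compactness of the cosphere bundle, finitely many good positive flows suffice for all $(z,\xi)$. At the family $\U_0$ which they form, $L=D\Phi_{e_0}$ is elliptic.

\emph{Surjectivity.} The annihilator of the range of $L$ is a finite-dimensional space of smooth elements $((\psi_i)_i,\vartheta)$, where $\vartheta$ is a $1$-form. By Lemma \ref{positive}, such an element is zero if $\vartheta=0$. If $\vartheta\ne0$, Corollary \ref{targets} provides a good flow $U'$ with $\int_\Sigma\vartheta\cdot\mathsf D\alpha(U')\neq0$. Hence there are finitely many good flows $U'_j$ such that the elements $(0,\mathsf D\alpha(U'_j))$ span a complement of the range of $L$.

These flows are stable. We extend them to nearby exponents and add them to the family, with their densities multiplied by real unknowns $c_j$ close to $1$. The enlarged linearization is onto. Lemma \ref{IFT} gives the result, with $\alpha_1=\alpha(\U_0)+\sum_j\alpha(U'_j)$.
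\end{proof}

\section{Blow-up}\label{SecBlow}

We first build a solution in the whole space, with no potential.

\begin{theorem}\label{entire}
Let $d\ge2$ and $\delta>0$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\theta>0$ is arbitrary, and $\gamma>0$ is small enough in terms of $d,\delta,\theta$;
\item[(b)] $\gamma\in(0,d-1)$ is arbitrary, and $\theta>0$ is small enough in terms of $d,\delta,\gamma$.
\end{enumerate}
Then there are an integer $N$, a function $G$ satisfying (Hpow) and (Hclose), and a smooth solution $(u,m)$ of \eqref{MFG} on $\R^{1+d}\setminus\{0\}$ with $V_i=0$. The functions $u_i$ have degree $2\beta-1$, the densities $m_i\ge0$ have degree $-\gamma$, and at least one density is positive everywhere.
\end{theorem}

\begin{proof}
We take reference exponents of type (A) for (a), and of type (B) for (b). Let $\alpha_1$ and $\eta$ be as in Proposition \ref{corrector}. Choose a smooth $B\in\C$ with $\alpha(B)=-\alpha_1$. Choose also $\eta'\in(0,1)$ such that $\|D\|_{C^{2+s}}<\eta'$ implies $\|\alpha(D)\|_{C^{1+s}}<\eta$. Three further quantities will be fixed, in this order: a small $\lambda>0$, a large $M$ (only in case (A)), and the distance of $e$ from $e_0$.

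Since $\Gamma_*+\lambda B\in\C$, there is a finite family $\U'$ of good flows with
\begin{equation}\label{approx}
\|\Gamma(\U')-\Gamma_*-\lambda B\|_{C^{2+s}}<\lambda\eta'.
\end{equation}
In case (A) we add to $\U'$ the flow $(M,t)$, whose gap is zero. In case (B) we add a good positive flow with density so small that \eqref{approx} is preserved. By stability we can deform $\U'$ into a family $\U'_e$ with exponents $e$. For $e$ close to $e_0$, it still satisfies \eqref{approx} and $|p_i-1|<\delta_1$.

As $\alpha(\Gamma_*)=0$, the form $a=-\alpha(\U'_e)/\lambda$ is within $\eta$ of $\alpha_1$. Take the family which Proposition \ref{corrector} associates with $a$, multiply its densities by $\lambda$, and join it to $\U'_e$. The resulting family $\U$ satisfies $\alpha(\U)=0$.

The function $D=\Gamma(\U)-\Gamma_*$ vanishes on the diagonal together with $\dd_{z'}D$. Moreover $|\nabla_z\nabla_{z'}D|\le C\lambda$, where $C$ depends only on $B$ and on the constant of Proposition \ref{corrector}. Integrating twice along a shortest arc from $z$ to $z'$, we obtain $|D|\le C'\lambda|z-z'|^2$. We fix $\lambda\le1/C'$, so that
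$$\Gamma(\U)(z,z')\ge2|z-z'|^2 .$$

It remains to pass from this inequality to \eqref{holder}. With $E=\sum_ip_im_i$, Taylor's formula gives
\begin{equation}\label{young}
\frac{\theta E(z)+E(z')}q-E(z)^{\theta/q}E(z')^{1/q}\le\frac{\theta\,|E(z)-E(z')|^2}{\min E}.
\end{equation}
In case (B), as $e\to e_0$, the function $E$ stays bounded in $C^1$ and bounded away from zero, while $\theta\to0$. So the right-hand side of \eqref{young} is at most $|z-z'|^2$, and $E^{\theta/q}\to1$. In case (A), once $e$ is close enough to $e_0$, the norm $\|E-M\|_{C^1}$ is bounded independently of $M$. For large $M$ the right-hand side of \eqref{young} is again at most $|z-z'|^2$. We then divide all densities by $M$, which makes $E$ close to $1$.

In both cases \eqref{holder} holds and $|p_iE^{-\theta/q}-1|\le2\delta_1$. If $\delta_1$ was chosen small enough, Lemma \ref{energy} gives a function $G$ satisfying (Hpow) and (Hclose), with $p=\nabla G(m)$ on $\Sigma$. Both sides have degree $-\gamma\theta$, so they agree outside the origin. We set $u_i=-\phi_i$.
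\end{proof}

By reducing the thresholds in (a) and (b), we may assume that $\beta>1/2$ and $\gamma q/\beta<d-1$. We can now localize the solution.

\begin{theorem}\label{torus}
Let $d,\delta,\gamma,\theta$ be as in Theorem \ref{entire}, and let $0<t_0<T$. There are an integer $N$, a function $G$ satisfying (Hpow) and (Hclose), nonnegative initial densities $\overline m_i\in C^\infty(\T^d)$ of mass $1/N$, and potentials $V_i\in C^\infty([0,T]\times\T^d)$, such that the following hold with $\Psi_i=0$.
\begin{enumerate}
\item The functional $\mathcal B$ has a minimizer, whose densities and momenta are unique. It is given by a solution of \eqref{MFG} which is smooth outside $(t_0,0)$.
\item Near $(t_0,0)$ the potentials vanish and, for some $C\ge1$,
$$C^{-1}\le|m(t,x)|\,\big(|t-t_0|+|x|^{1/\beta}\big)^{\gamma}\le C .$$
\end{enumerate}
\end{theorem}

\begin{proof}
Shift time so that $t_0=0$, and let $(m_i,\phi_i)$ be the flows of Theorem \ref{entire}. Fix a small $r>0$. Multiply $\phi_i$ by a smooth cut-off which is supported in $\{|x|<4r\}$, equals $1$ near $\{0\}\times\overline B_{3r}$, and vanishes near the final time. This gives continuous functions $\tilde\phi_i$ on the torus, smooth outside the origin.

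Let $\zeta$ be smooth, with $1_{B_r}\le\zeta\le1_{B_{2r}}$. The field $\nabla\tilde\phi_i$ is smooth for $x\ne0$. For a short time $|t|\le\tau$, starting from $t=0$, we can thus transport along it the function $\zeta$ as a scalar and the function $1-\zeta$ as a density. Call the results $\zeta_i$ and $n_i$. They are smooth, we have $\zeta_i=1$ and $n_i=0$ in $B_{r/2}$, and $\zeta_i$ is supported where $\tilde\phi_i=\phi_i$. Therefore
$$\tilde m_i=\zeta_im_i+c_in_i$$
solves \eqref{CE} with potential $\tilde\phi_i$, outside the origin. If $r$ is small, we can choose $c_i>0$ so that $\tilde m_i(0,\cdot)$ has mass $1/N$. For $|t|\ge\tau$ we continue $\tilde m_i$ by solving \eqref{CE}, whose coefficients are then smooth.

If $m_i$ is positive then so is $\tilde m_i$, because $n_i>0$ wherever $\zeta_i<1$. Hence the vector $\tilde m$ never vanishes, and
$$V_i:=\partial_t\tilde\phi_i+\tfrac12|\nabla\tilde\phi_i|^2-\partial_iG(\tilde m)$$
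is smooth outside the origin. Near the origin it is zero. So $(-\tilde\phi,\tilde m)$ solves \eqref{MFG} with smooth data and $\Psi_i=0$.

By homogeneity, near the origin
$$\sum_i\tilde m_i\big(1+|\nabla\tilde\phi_i|^2\big)+G(\tilde m)\le C|x|^{-\gamma q/\beta}.$$
As $\gamma q/\beta<d-1$, the cost is finite and the flux through $\{|x|=\ve\}$ tends to zero with $\ve$. Thus the continuity equations hold across the origin in the sense of distributions. Lemma \ref{verif} gives the first claim. The second follows from homogeneity and from the positivity of $|m|$ on $\Sigma$.
\end{proof}

By Proposition \ref{H1} and the Sobolev embedding, $J(m)$ always belongs to $L^{2^*}_{loc}$, where $2^*=2(d+1)/(d-1)$. For one population this gain is the subject of the final remark of \cite{PS}. For several populations no better exponent holds uniformly in $\theta$.

\begin{corollary}\label{sharp}
Let $d\ge2$ and $\ve,\delta>0$. For every sufficiently small $\theta>0$ there is a game with finitely many populations and smooth data $\overline m_i,V_i,\Psi_i$, satisfying (Hpow) and (Hclose), whose minimizer has the following property on $(0,T)\times\T^d$:
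$$J(m)\notin L^{2^*+\ve}_{loc},\qquad J(m)\notin W^{1,2+\ve}_{loc},\qquad J(m)\notin H^{1+\ve}_{loc}.$$
\end{corollary}

\begin{proof}
The three spaces embed in $L^r_{loc}$ for some $r>2^*$. Choose $\gamma<d-1$ with $r\gamma/2\ge d+1$, and apply Theorem \ref{torus} in case (b). Near the singular point, $J(m)$ has the size of $(|t-t_0|+|x|^{1/\beta})^{-\gamma q/2}$. This function is not in $L^r$, because $r\gamma q/2\ge1+d\beta$.
\end{proof}

\begin{remark}
The restriction $d\ge2$ is necessary in Theorem \ref{torus}. If $d=1$, Proposition \ref{H1} gives $m\in L^r_{loc}$ for every finite $r$, which excludes blow-up at a power rate.
\end{remark}

\begin{remark}
The solution of Theorem \ref{torus} is also an equilibrium at the level of trajectories. Its running cost is smooth for $t\neq t_0$ and bounded below, so the cost of every $H^1$ curve is well defined. Since $u_i$ is continuous, this cost is at least $u_i(0,x(0))$, with equality for the integral curves of $-\nabla u_i$. By the superposition principle, the population $m_i$ is carried by such curves.
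\end{remark}

\begin{remark}
The proof gives no explicit value of $N$, and it constructs $G$ rather than prescribing it. Condition (Hclose) controls the costs $\partial_iG$ but not their derivatives. In particular we do not treat $N=2$, quadratic forms $G$, or the energy $|m|^q/q$ itself, and we do not determine the best blow-up rate for a fixed $\theta$. The potentials $V_i$ serve only to fit the solution of Theorem \ref{entire} into the torus.
\end{remark}

\end{document}
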